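# Squared-Logarithmic Cost of Max–Min Pooling for Learning with Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors apply one learned function to $k$ instances and pool the scores through maximum and minimum gates. Pooling multiplies the pseudo-dimension by at most $\mathcal{O}(\log k)$. For the fat-shattering dimension at a fixed margin, the known bounds carry a second logarithm, and no matching lower bound was known. In this work, I show that the second logarithm is necessary. If the scoring class has fat-shattering dimension $d$, the largest possible dimension of the pooled class at the same margin is $\Theta(d\log^2 k)$. Two layers attain this value. More precisely, a maximum of $\ell$ minima of $m \geq \ell$ scores has worst-case dimension $\Theta(d\log\ell\,\log m)$, so the costs of the two layers multiply. As consequences, I obtain the optimal sample complexity of learning pooled classes with a margin, and I show that the cost of minimax search is quadratic in the search depth.

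## 1 Rationale

A **pooling network** is a directed acyclic graph with $k$ inputs and one output, whose gates compute maxima or minima. Given a pooling network $G$ and a class $F \subseteq \mathbb{R}^X$ of scoring functions, the **pooled class** is

$$
G[F] = \{ (x_1,\dots,x_k) \mapsto G(f(x_1),\dots,f(x_k)) \mid f \in F \}.
$$

Its arguments are called **bags**. Multiple-instance learning uses a single maximum. If an adversary may perturb each instance, the rule becomes a maximum of minima. Minimax search with a learned evaluation function alternates the two gates many times.

The statistical cost of pooling is the growth in dimension from $F$ to $G[F]$. Two dimensions are in common use:

- the *pseudo-dimension* counts the points that can be labeled arbitrarily by comparing scores with thresholds;
- the *fat-shattering dimension* $\mathrm{fat}_\gamma$ also requires every score to clear its threshold by a margin $\gamma$, and can be much smaller.

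Sabato and Tishby (2012) bounded the pooled pseudo-dimension by $\mathcal{O}(d\log k)$. Their bound on the pooled fat-shattering dimension grows as $\log^2 k$.

The same discrepancy appears in the work of Attias and Kontorovich (2024), where each input has its own function $f_i \in F_i$. With $D = \sum_i \mathrm{fat}_\gamma(F_i)$, they obtain $\mathcal{O}(D\log^2 D)$ and ask whether $\mathcal{O}(D\log k)$ holds. Their setting is the special case of pooling in which $F$ is the product of the $F_i$ over $k$ disjoint copies of $X$. Aiyer et al. (2026) treat Lipschitz aggregation at the optimal scale through covering numbers, and also pay two logarithms.

There was reason to suspect the second logarithm. The known lower bounds contain only one. Moreover, for bounded classes the exponent drops from $2$ to $1+\varepsilon$ when the base dimension is measured at a smaller margin (Rudelson and Vershynin, 2006; Attias and Kontorovich, 2024).

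Squared logarithms are known to be needed for a related task, that of completing partially defined concepts into total ones (Alon et al., 2021; Pabbaraju, 2026). Those lower bounds count completions. Shattering asks for more, since any two labelings must be separated at every bag on which they differ.

This work 1) determines the worst-case cost of pooling at a fixed margin, 2) shows that two layers attain it, and 3) gives the cost of two layers in terms of their fan-ins. The single-logarithm bound is therefore false for a shared scoring function. I do not decide the special case of independently chosen functions (see Section 4).

## 2 The construction

Let

$$
G_{\ell,m}(z) = \max_{1 \leq \alpha \leq \ell}\ \min_{1 \leq \beta \leq m} z_{\alpha\beta} .
$$

I build a class with values in $\{-1,0,+1\}$ that shatters no two instances at margin $1$, although its pooled class shatters many bags. There are four steps:

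1. index the functions by **states** $a = (a_1,\dots,a_L)$, made of $L$ **blocks** of $s$ bits;
2. attach a short **record** to each false **claim** of the form "$a_i = u$";
3. take a minimum over records to decide each claim;
4. take a maximum over claims to read each of the $Ls$ bits.

The reason for using three values is that pooling commutes with quantization. Let $Q(z)$ be $+1$ if $z \geq \gamma$, $-1$ if $z \leq -\gamma$, and $0$ otherwise. A non-decreasing map commutes with maxima and minima, so for every threshold $r$,

$$
Q(G(z_1,\dots,z_k) - r) = G(Q(z_1 - r),\dots,Q(z_k - r)). \tag{1}
$$

A score quantized to $0$ cannot help $F$ shatter an instance. It can still be harmless to the network, because a minimum ignores it whenever another input is $-1$.

An instance is a claim together with a candidate record. If the claim is true, the score is $+1$ for every record. If the claim is false, the score is $-1$ for exactly one record and $0$ for all the others. The third and fourth steps then recover the whole state.

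The second step must keep any two instances from being shattered. Each block index $j$ has a hash function $\varphi_j$. To refute "$a_i = u$", I find for each $j$ the first position at which $\varphi_j(a_i)$ and $\varphi_j(u)$ differ. The record then contains that many leading bits of $\varphi_i(a_j)$.

Consider two refutations, one about block $i$ and one about block $j$. One of them contains at least as many bits of the other's block as the other contains of its block. Those bits already determine whether the other claim is true or can be refuted by its record, so one of the four sign patterns is missing. The idea of reading a short, value-dependent part of every other block comes from the unambiguous DNFs of Pabbaraju (2026).

For $s \leq L$, suitable hash functions make every record only $\mathcal{O}(L)$ bits long. The minima have fan-in $2^{\mathcal{O}(L)}$ and the maxima have fan-in at most $2^s$, while $Ls$ bags are shattered.

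The upper bounds use (1) to move the quantizer from the output of the network to its inputs. All logarithms are in base $2$, and all implicit constants are universal.

**Theorem 1.** *Let $d \geq 1$, $k \geq 2$, and $\gamma > 0$. The worst-case dimension of a pooled class is $\Theta(d\log^2 k)$.*

- *For every pooling network $G$ with $k$ inputs and every class $F$ with $\mathrm{fat}_\gamma(F) \leq d$,*
$$\mathrm{fat}_\gamma(G[F]) \leq 256\, d \log^2 k.$$
- *There are a two-layer pooling network $G$ with $k$ inputs and a finite class $F$ with $\mathrm{fat}_\gamma(F) = d$ such that*
$$\mathrm{fat}_\gamma(G[F]) = \Omega(d\log^2 k).$$

**Theorem 2.** *Let $d \geq 1$, $2 \leq \ell \leq m$, and $\gamma > 0$. Then*

$$
\max_{F \,:\, \mathrm{fat}_\gamma(F) \leq d} \mathrm{fat}_\gamma(G_{\ell,m}[F]) = \Theta(d\log\ell\,\log m).
$$

*The lower bounds here and in Theorem 1 are attained by classes with values in $\{-\gamma,0,\gamma\}$ that satisfy $\mathrm{fat}_{\gamma'}(F) = d$ for every $\gamma' \in (\gamma/2,\gamma]$.*

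## 3 Evaluation

Table 1 compares the two dimensions on four families of networks.

| Network | Pseudo-dimension | Fat-shattering dimension |
|---|---|---|
| One gate with $k$ inputs | $\mathcal{O}(d\log k)$ | $\mathcal{O}(d\log k)$ |
| $G_{\ell,m}$ with $\ell \leq m$ | $\mathcal{O}(d(\log\ell+\log m))$ | $\Theta(d\log\ell\,\log m)$ |
| Minimax tree, branching $b$, depth $h \geq 2$ | $\mathcal{O}(dh\log b)$ | $\Theta(dh^2\log^2 b)$ |
| Worst network with $k$ inputs | $\mathcal{O}(d\log k)$ | $\Theta(d\log^2 k)$ |

*Table 1: Worst-case dimension of the pooled class when the corresponding dimension of $F$ is $d$. The middle column follows from Sabato and Tishby (2012). The right column follows from Theorems 11, 2, 3, and 1, in that order.*

A **minimax tree** is a complete $b$-ary tree whose levels alternate between maxima and minima, with a maximum at the root.

**Theorem 3.** *Let $d \geq 1$ and $b,h \geq 2$, and let $G$ be the minimax tree with branching $b$ and depth $h$. The maximum of $\mathrm{fat}_\gamma(G[F])$ over classes with $\mathrm{fat}_\gamma(F) \leq d$ is $\Theta(dh^2\log^2 b)$.*

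The extra dimension costs samples for every learning algorithm. Call a distribution on labeled bags $(B,y) \in X^k \times \{\pm1\}$ **$\gamma$-separable** if some $g \in G[F]$ satisfies $y\,g(B) \geq \gamma$ almost surely.

**Theorem 4.** *Let $d,k \geq 2$, $\varepsilon \leq 1/8$, and $\delta \leq 1/100$. Consider learning a classifier with error at most $\varepsilon$, with probability at least $1-\delta$, under every $\gamma$-separable distribution. In the worst case over pooling networks with $k$ inputs and classes on countable domains with $\mathrm{fat}_\gamma(F) \leq d$, the sample complexity is*

$$
\Theta\left(\frac{d\log^2 k + \log(1/\delta)}{\varepsilon}\right).
$$

The lower bounds survive two natural changes. Take $\gamma = 1$.

- *Soft gates.* Suppose that $G'$ is uniformly within $\eta < 1/2$ of $G$, as happens for log-sum-exp gates at low temperature. Then $G'[F]$ shatters the same bags at margin $1-\eta$, and $F$ still has dimension $d$ at that margin.
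- *Linear scores.* The convex hull of $F \cup -F$ is a class of linear predictors with $\ell_1$-bounded weights and $\ell_\infty$-bounded features. It contains $F$, and its dimension at margin $1$ is at most $2d+1$ (Theorem 9).

## 4 Discussion

At a fixed margin, one layer of pooling costs at most one logarithm, two layers can cost two, and further layers cannot cost more. The second logarithm in the earlier upper bounds is thus a property of max–min pooling.

For independently chosen functions, define $F$ on $X \times [k]$ by $f(x,i) = f_i(x)$. A shattered set meets the $i$-th copy of $X$ in at most $\mathrm{fat}_\gamma(F_i)$ points, so $\mathrm{fat}_\gamma(F) \leq D$. Theorems 1 and 2 then improve $\mathcal{O}(D\log^2 D)$ to $\mathcal{O}(D\log^2 k)$ in general, and to $\mathcal{O}(D\log\ell\,\log m)$ for $G_{\ell,m}$. The lower bound does not transfer, because it evaluates one function many times in each bag. It does show that a proof of the $\mathcal{O}(D\log k)$ bound proposed by Attias and Kontorovich must use the product structure of $F$, and cannot rely on its dimension alone.

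Commutation with quantizers cannot be replaced by monotonicity and commutation with shifts. Let $\omega_1,\omega_2,\dots$ be a sequence of signs containing every finite pattern, and let $\psi$ be a $\tfrac13$-Lipschitz function with $\psi(6j) = \omega_j$. The rule

$$(u,v,w) \mapsto (u+v+w)/3 + \psi(u-v)$$

is monotone and commutes with shifts. Feed it the constant $6e$, the fixed function $-6x$, and the constant $-6e$, where $e,x \in \mathbb{N}$. These come from classes of dimension at most $1$, $0$, and $1$. The outputs $-2x + \omega_{e+x}$ shatter every finite set at margin $1$.

Finally, the upper bound in Theorem 2 holds for all $\ell,m \geq 2$, but the construction needs the inner fan-in to be large. I do not know whether the two costs still multiply when $\log m = o(\log \ell)$.

## A Pseudocode & proofs

### Notation

#### Shattering

Write $[n] = \{1,\dots,n\}$. A class $F$ **$\gamma$-shatters** $x_1,\dots,x_n$ if there are thresholds $r_1,\dots,r_n$ such that, for every $y \in \{\pm1\}^n$, some $f \in F$ satisfies $y_j(f(x_j) - r_j) \geq \gamma$ for all $j$. The largest such $n$ is $\mathrm{fat}_\gamma(F)$.

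Pooling commutes with positive scaling, so I take $\gamma = 1$ throughout.

#### Partial classes

A **partial class** is a set $C$ of functions with values in $\{-1,0,+1\}$. It **realizes** a sign pattern on a sequence of points if some $c \in C$ takes exactly those signs there. It **shatters** a set if it realizes every sign pattern on it. In particular, it shatters the empty set exactly when $C \neq \emptyset$. The size of the largest shattered set is $\mathrm{vc}(C)$.

A **completion** of $c$ is a $\{\pm1\}$-valued function that agrees with $c$ wherever $c \neq 0$.

Sauer's lemma (Sauer, 1972) applies to the realized sign patterns. If $\mathrm{vc}(C) \leq d$ and $t \geq d \geq 1$, then on any sequence of $t$ points, repetitions allowed, their number is at most

$$
\sum_{i \leq d}\binom{t}{i} \leq (et/d)^d. \tag{2}
$$

### Main theorems

#### Proof of Theorem 1

The first claim is Theorem 13.

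For the second claim with $k \geq 4$, apply Theorem 8 with $\ell = m = \lfloor\sqrt{k}\rfloor \geq k^{1/4}$ and ignore the remaining inputs. For $k < 4$, use a single maximum, the class $\{\pm1\}^{[d]}$, and the $d$ bags $(x,\dots,x)$. ∎

#### Proof of Theorem 2

The lower bound and the statement about margins are Theorem 8.

For the upper bound, let $F'$ be the class on $X^m$ obtained by pooling $F$ through one minimum. Then $G_{\ell,m}[F]$ is obtained by pooling $F'$ through one maximum with $\ell$ inputs. Two applications of Theorem 11 give the claim. ∎

#### Proof of Theorem 3

The upper bound is Theorem 1 with $k = b^h$.

For the lower bound, let $p = \lfloor (h+2)/4 \rfloor$, so that $p \geq h/5$ and $4p - 2 \leq h$. Number the levels from $1$ at the root. Given a leaf, let $\alpha \in [b]^p$ list the branches taken at the maximum levels $1,3,\dots,2p-1$. Let $\beta \in [b]^p$ list the branches taken at the minimum levels $2p,2p+2,\dots,4p-2$.

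Place $z_{\alpha\beta}$ at this leaf. Every gate on any other level receives equal inputs, so the tree computes $G_{b^p,b^p}(z)$. Each bag for $G_{b^p,b^p}$ thus gives a bag for the tree with the same pooled score. Theorem 8 gives $\Omega(dp^2\log^2 b)$ shattered bags. ∎

#### Proof of Theorem 4

A $\gamma$-separable distribution is realizable by the partial class $\{Q \circ g \mid g \in G[F]\}$. By Theorem 1, this class has VC dimension $\mathcal{O}(d\log^2 k)$. A partial class of VC dimension $n$ can be learned in the realizable case from $\mathcal{O}((n + \log(1/\delta))/\varepsilon)$ examples (Aden-Ali et al., 2023). This proves the upper bound.

The proof of Theorem 1 gives $n = \Omega(d\log^2 k)$ bags, with $n \geq d \geq 2$, that are shattered with all thresholds equal to $0$. Every distribution on these bags, with every deterministic labeling, is therefore $\gamma$-separable. Learning all labelings of $n \geq 2$ points requires $\Omega((n + \log(1/\delta))/\varepsilon)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). This proves the lower bound. ∎

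### Choose hash functions

Fix integers $1 \leq s \leq L$.

**Theorem 5.** *There are injective maps $\varphi_1,\dots,\varphi_L : \{0,1\}^s \to \{0,1\}^{5L}$ with the following property. For $u \neq v$, let $\Delta_j(u,v)$ be the first position at which $\varphi_j(u)$ and $\varphi_j(v)$ differ. Then*

$$
\sum_{j=1}^{L} \Delta_j(u,v) \leq 5L.
$$

*Proof.* For each $j$, draw an infinite sequence of uniformly random linear forms on $\mathbb{F}_2^s$, all independently. Fix $z \neq 0$, and let $D_j(z)$ be the index of the first form in the $j$-th sequence that does not vanish at $z$.

The variables $D_1(z),\dots,D_L(z)$ are independent, and $\Pr[D_j(z) = i] = 2^{-i}$. Hence $\mathbb{E}[(3/2)^{D_j(z)}] = \sum_{i \geq 1}(3/4)^i = 3$. Markov's inequality gives

$$
\Pr\Big[\sum_j D_j(z) > 5L\Big] \leq 3^L(2/3)^{5L} = (32/81)^L < 2^{-L}.
$$

There are fewer than $2^s \leq 2^L$ vectors $z \neq 0$, so some choice of forms satisfies $\sum_j D_j(z) \leq 5L$ for all of them. Let $\varphi_j$ list the values of the first $5L$ forms of the $j$-th sequence. Then $\varphi_j$ is injective and $\Delta_j(u,v) = D_j(u+v)$. ∎

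### Assign scores

A **record** is a tuple $\rho = (\rho_1,\dots,\rho_L)$ of non-empty binary strings with total length at most $5L$. Let $R$ be the set of records. The instances are the triples

$$
(i,u,\rho) \in [L] \times \{0,1\}^s \times R.
$$

Each state $a \in (\{0,1\}^s)^L$ defines a function $f_a$ through Algorithm 1. Let $F_{s,L}$ be the class of these functions.

**Algorithm 1:** $f_a(i,u,\rho)$

1. **if** $a_i = u$ **then return** $+1$
2. **for** $j \in [L]$ **do** $\hat\rho_j \gets$ the first $\Delta_j(a_i,u)$ bits of $\varphi_i(a_j)$
3. **if** $\rho = \hat\rho$ **then return** $-1$
4. **return** $0$

**Theorem 6.** *The records have the following properties.*

- $|R| \leq 2^{9L}$.
- *The value $\min_{\rho \in R} f_a(i,u,\rho)$ is $+1$ if $a_i = u$, and $-1$ otherwise.*

*Proof.* The partial sums of the lengths $|\rho_1|,\dots,|\rho_L|$ form an $L$-element subset of $[5L]$. There are thus at most $\binom{5L}{L} \leq (5e)^L \leq 2^{4L}$ choices of lengths. For each of them there are at most $2^{5L}$ choices of bits. This proves the first claim.

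If $a_i = u$, every score in the minimum is $+1$. Otherwise, Theorem 5 shows that the tuple $\hat\rho$ in Algorithm 1 belongs to $R$, and its score is $-1$. This proves the second claim. ∎

**Theorem 7.** $\mathrm{vc}(F_{s,L}) = 1$.

*Proof.* An instance $(i,u,\rho)$ with score $-1$ under some state exists by Theorem 6. It has score $+1$ under every state with $a_i = u$. So the dimension is at least $1$.

Now consider distinct instances $x = (i,u,\rho)$ and $x' = (j,v,\rho')$. In each of three cases I exhibit a pattern that is not realized on $(x,x')$.

1. If $i = j$ and $u \neq v$, the pattern $(+1,+1)$ is not realized, because $a_i$ cannot equal both $u$ and $v$.

2. If $i = j$ and $u = v$, the pattern $(+1,-1)$ is not realized, because $a_i = u$ gives both instances the score $+1$.

3. If $i \neq j$, assume by symmetry that $|\rho_j| \geq |\rho'_i|$. Suppose that a state $a$ realizes $(-1,+1)$ and a state $b$ realizes $(-1,-1)$.
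   - Since $f_a(x') = +1$, we have $a_j = v$.
   - Since $f_a(x) = -1$, the string $\rho_j$ is a prefix of $\varphi_i(a_j) = \varphi_i(v)$.
   - Since $f_b(x) = -1$, the string $\rho_j$ is a prefix of $\varphi_i(b_j)$.
   - Since $f_b(x') = -1$, we have $b_j \neq v$ and $|\rho'_i| = \Delta_i(b_j,v)$.

   Thus $\varphi_i(v)$ and $\varphi_i(b_j)$ agree on their first $|\rho_j|$ bits, but differ at position $|\rho'_i| \leq |\rho_j|$. This is a contradiction, so one of the two patterns is not realized. ∎

### Pool scores

**Theorem 8.** *Let $d \geq 1$ and $2 \leq \ell \leq m$. There is a finite class $F$ with values in $\{-1,0,+1\}$ and the following properties.*

- *$\mathrm{fat}_{\gamma'}(F) = d$ for every $\gamma' \in (1/2,1]$.*
- *With all thresholds equal to $0$, the class $G_{\ell,m}[F]$ $1$-shatters a set of at least $\max\{d,\ d\log\ell\,\log m/324\}$ bags.*

*Proof.* If $m < 2^9$, take $F = \{\pm1\}^{[d]}$ and the $d$ bags $(x,\dots,x)$. Otherwise, set

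$$
L = \lfloor (\log m)/9 \rfloor, \qquad s = \min\{L, \lfloor\log\ell\rfloor\}.
$$

Then $L \geq (\log m)/18$. Since $\ell \leq m$, also $s \geq (\log\ell)/18$.

Take $d$ disjoint copies of the domain of $F_{s,L}$. A function in $F$ chooses one state for each copy, independently. Any $d+1$ instances include two from the same copy, while one suitable instance from each copy gives a shattered set. By Theorem 7, $\mathrm{vc}(F) = d$.

Suppose that a set is $\gamma'$-shattered with $\gamma' > 1/2$. At each of its points, every score that witnesses the label $+1$ exceeds every score that witnesses the label $-1$ by more than $1$. These scores must be $+1$ and $-1$, respectively. Conversely, a set shattered by the partial class $F$ is $\gamma'$-shattered for every $\gamma' \leq 1$. So $\mathrm{fat}_{\gamma'}(F) = \mathrm{vc}(F)$ on $(1/2,1]$. This proves the first claim.

Form one bag for each copy, each block $i \in [L]$, and each position $p \in [s]$.

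- Its minimum gates are indexed by the $2^{s-1} \leq \ell$ strings $u$ whose $p$-th bit is $1$.
- The gate indexed by $u$ receives the $|R| \leq 2^{9L} \leq m$ instances $(i,u,\rho)$ of that copy.

Repeat instances and gates as needed to reach fan-ins $m$ and $\ell$.

If the state of the copy is $a$, Theorem 6 shows that the pooled score is $+1$ when the $p$-th bit of $a_i$ is $1$, and $-1$ otherwise. The bits of the $d$ states are arbitrary, so all $dLs$ bags are shattered. This proves the second claim. ∎

**Theorem 9.** *If $F$ is a partial class with $\mathrm{vc}(F) \leq d$, the convex hull $\bar F$ of $F \cup -F$ satisfies $\mathrm{fat}_1(\bar F) \leq 2d+1$.*

*Proof.* Functions in $\bar F$ take values in $[-1,1]$. On a $1$-shattered set, the thresholds must therefore be $0$ and the witnesses must take the values $\pm1$.

A convex combination equals $\pm1$ at a point only if every component with positive weight has that same value. Hence every sign pattern on the set is realized by $F$ or by $-F$. On $2d+2$ points, (2) bounds the number of such patterns by $2\sum_{i \leq d}\binom{2d+2}{i} < 2^{2d+2}$. ∎

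### Move the quantizer

Given $n$ bags $(x_{j1},\dots,x_{jk})$, call the pairs $(j,i) \in [n] \times [k]$ **slots**.

**Theorem 10.** *Suppose that $\mathrm{fat}_1(F) \leq d$ and that $G[F]$ $1$-shatters $n$ bags. There is a partial class $C$ on the slots with the following properties.*

- $\mathrm{vc}(C) \leq d$.
- *For every $y \in \{\pm1\}^n$, some $c_y \in C$ satisfies $G(c_y(j,1),\dots,c_y(j,k)) = y_j$ for all $j$.*
- *Every completion of $c_y$ satisfies the same equations.*

*Proof.* Let $r_j$ be the threshold of bag $j$. Let $C$ consist of the functions $(j,i) \mapsto Q(f(x_{ji}) - r_j)$ for $f \in F$.

Two slots that hold the same instance cannot be shattered: if their thresholds are $r \leq r'$, no score is at most $r - 1$ and at least $r' + 1$. A shattered set of slots thus consists of distinct instances, and $F$ $1$-shatters them. This proves the first claim.

The second claim follows from (1).

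For the third claim, I show in topological order that every node with a non-zero value keeps that value under completion. This holds at the inputs. A maximum with value $+1$ has an input with value $+1$, and a maximum with value $-1$ has only inputs with value $-1$. By induction, those inputs keep their values, so the gate does too. Minima are symmetric. ∎

### Bound one layer

**Theorem 11.** *Let $d \geq 1$, and let $G$ be a single maximum or minimum with $k \geq 2$ inputs. If $\mathrm{fat}_1(F) \leq d$, then $\mathrm{fat}_1(G[F]) \leq 2^{15}\,d\log k$.*

*Proof.* Negating $F$ exchanges the two gates, so let $G$ be a maximum. Suppose that $n$ bags are shattered, and let $C$ be given by Theorem 10. Set

$$
q = 256, \qquad t = 8d, \qquad g = \lfloor n/q \rfloor.
$$

It suffices to prove that $g < t\log(qk)$, since then $n < 256\,(72\,d\log k + 1) \leq 2^{15}d\log k$. Assume instead that $g \geq t\log(qk)$. I find $t$ slots on which $C$ realizes too many patterns.

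Arrange $gq$ of the bags into $g$ groups of size $q$. Each $Y \in [q]^g$ defines a labeling in which bag $Y_\tau$ of each group $\tau$ is positive and all other bags are negative. Let $c_Y \in C$ correspond to this labeling. Because $G$ is a maximum:

- $c_Y$ equals $-1$ on every slot of every negative bag;
- $c_Y$ equals $+1$ on some slot $p_Y(\tau)$ of the positive bag of each group $\tau$.

Draw $Y \in [q]^g$, groups $\tau_1,\dots,\tau_t \in [g]$, and signs $\sigma \in \{\pm1\}^t$, all uniformly and independently. Let

$$
Z = \Big(\sigma,\ \big(\tau_r,\,p_Y(\tau_r)\big)_{r \,:\, \sigma_r = +1}\Big).
$$

The signs and groups are independent of $Y$, and a slot in a given group has at most $qk$ possible values. Hence $I(Y;Z) \leq t\log(qk) \leq g$. Since the coordinates of $Y$ are independent, $\sum_\tau I(Y_\tau;Z) \leq g$.

Draw $Y'$ from the conditional law of $Y$ given $Z$, using fresh randomness. Fano's inequality gives

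$$
\Pr[Y'_\tau = Y_\tau] \leq \frac{1 + I(Y_\tau;Z)}{\log q}.
$$

Let $\lambda$ be the fraction of groups $\tau$ with $Y'_\tau \neq Y_\tau$. Averaging over $\tau$ gives $\mathbb{E}[\lambda] \geq 1 - 2/8 = 3/4$.

Now compare $c_{Y'}$ with $\sigma$ on the slots $p_Y(\tau_1),\dots,p_Y(\tau_t)$.

- If $\sigma_r = +1$, then $p_{Y'}(\tau_r) = p_Y(\tau_r)$, because this slot is part of $Z$. So $c_{Y'}$ equals $+1$ there.
- If $\sigma_r = -1$ and $Y'_{\tau_r} \neq Y_{\tau_r}$, then $p_Y(\tau_r)$ lies in a bag that is negative for $Y'$. So $c_{Y'}$ equals $-1$ there.

Conditionally on $(Y,Z,Y')$, the groups $\tau_r$ with $\sigma_r = -1$ are still independent and uniform. By Jensen's inequality, $C$ realizes $\sigma$ on the sequence of slots with probability at least

$$
\mathbb{E}[\lambda^t] \geq (3/4)^t.
$$

This sequence depends only on $Y$ and $\tau_1,\dots,\tau_t$, so it is independent of $\sigma$. Therefore, on some sequence of $t$ slots, $C$ realizes at least $2^t(3/4)^t = (3/2)^{8d} > 25^d$ patterns. By (2), it realizes at most $(8e)^d < 22^d$. This is a contradiction. ∎

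### Bound any number of layers

Algorithm 2 is the completion procedure of Alon et al. (2021). I include its analysis to keep track of the dependence on $d$.

Let $C$ be a partial class on $[M]$. For $H \subseteq C$, let $H_{j,y} = \{c \in H \mid c(j) = y\}$. Let $S_j(H)$ be the number of subsets of $\{j,\dots,M\}$ that $H$ shatters.

**Algorithm 2:** $\bar c \gets complete(c, C)$

1. $H \gets C$
2. **for** $j = 1,\dots,M$ **do**
   - $y \gets$ the sign that maximizes $S_{j+1}(H_{j,y})$, with ties broken toward $+1$
   - **if** $c(j) = -y$ **then** $\bar c(j) \gets -y$ and $H \gets H_{j,-y}$ (an *update*)
   - **else** $\bar c(j) \gets y$
3. **return** $\bar c$

**Theorem 12.** *Let $\mathrm{vc}(C) \leq d$ with $1 \leq d \leq M$. Algorithm 2 has the following properties.*

- *For each $c \in C$, it returns a completion of $c$.*
- *It has at most $2^{d\log^2(eM/d)}$ distinct outputs over all $c \in C$.*

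*Proof.* Whenever $c(j) \neq 0$, both branches set $\bar c(j) = c(j)$. This proves the first claim.

Consider a set $T \subseteq \{j+1,\dots,M\}$. If $H_{j,+1}$ or $H_{j,-1}$ shatters $T$, then so does $H$. If both do, then $H$ also shatters $T \cup \{j\}$. Hence

$$
S_j(H) \geq S_{j+1}(H_{j,+1}) + S_{j+1}(H_{j,-1}).
$$

An update therefore reduces the current value of $S_j(H)$ by at least half, and the other iterations do not increase it. This value starts at no more than $(eM/d)^d$. It never falls below $1$, because $c$ stays in $H$. So there are at most

$$
U = \min\{M,\ \lfloor d\log(eM/d)\rfloor\}
$$

updates, and $d \leq U \leq M$.

The set of iterations at which updates occur determines the output. The number of outputs is thus at most $\sum_{i \leq U}\binom{M}{i} \leq (eM/U)^U \leq (eM/d)^U$. This proves the second claim. ∎

**Theorem 13.** *Let $d \geq 1$, and let $G$ be a pooling network with $k \geq 2$ inputs. If $\mathrm{fat}_1(F) \leq d$, then $\mathrm{fat}_1(G[F]) \leq 256\,d\log^2 k$.*

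*Proof.* Suppose that $n$ bags are shattered, and let $x = n/d$. I may assume that $x \geq 256$.

By Theorem 10, the functions $c_y$ for distinct labelings $y$ have no common completion. Theorem 12 with $M = nk$ then gives $n \leq d\log^2(enk/d)$, that is,

$$
\sqrt{x} \leq \log(ek) + \log x.
$$

For $x \geq 256$, we have $\log x \leq \sqrt{x}/2$. Hence $\sqrt{x} \leq 2\log(ek) \leq 5\log k$, and the claim follows. ∎
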